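# On estimation of symmetric norms of a regression function under a chosen design

Claude

*Autonomous unpublished manuscript*

**Keywords:** non-smooth functionals, rearrangement-invariant norm, sequential design, signal detection, rate of estimation.

*Mathematics Subject Classification.* 62G08; Secondary 62G10, 62L05.

**Abstract**

A $\beta$-Hölder function $f$ on $[0,1]^d$, bounded by one, is observed in standard Gaussian noise at $n$ points. The points may be chosen at random, sequentially and with repetitions. We study estimation of $\|f\|_X$ for an arbitrary symmetric (rearrangement-invariant) norm. In the white noise model, which corresponds to the uniform design, the rate for the $L_r$ norm is known to depend on whether $r$ is an even integer.

We show that under a chosen design all symmetric norms are governed by the single function $\psi_n(t)=\min\{n^{-\beta/(2\beta+d)},(nt)^{-1/2}\}$. The minimax risk lies between $c\|\psi_n\|_X$ and $C(\log n)^2\|\psi_n\|_X$. One non-sequential design and one plug-in estimator attain the upper bound for all norms at once. For every symmetric norm we also find the detection radius up to constants. For $L_r$ norms with $r<\infty$ we find the exact order of the risk: $n^{-1/2}$ for $1<r<2$, $(\log n/n)^{1/2}$ for $r=1,2$, and $n^{-(\beta+d/r)/(2\beta+d)}$ for $r>2$.

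## 1 Introduction

How much easier is it to estimate a norm of a function than the function itself? For a $\beta$-Hölder signal on $[0,1]$ in white noise, Lepski, Nemirovski and Spokoiny (1999) found that the answer depends on algebra. If $r$ is an even integer, $\|f\|_r$ can be estimated at the rate $n^{-\beta/(2\beta+1-1/r)}$. For other $r$, at most a logarithmic factor can be gained over the rate $n^{-\beta/(2\beta+1)}$ of recovering $f$. Cai and Low (2011) sharpened the underlying method of moment matching. Han, Jiao and Mukherjee (2020) found the logarithmic factor over Besov balls.

These results concern observations spread evenly over the domain. For recovering a Hölder function in $L_2$ this loses nothing, since sequential designs do not improve the rate; see Castro, Willett and Nowak (2005). It is therefore natural to ask whether the rates above, and their dependence on parity, belong to the norm or to the design.

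Work on integral functionals suggests that the design matters. With replications, $\int\Psi(f(x))dx$ is a nested expectation. For Lipschitz $\Psi$, multilevel Monte Carlo estimates it with error $O(n^{-1/2}\log n)$; see Giles (2015), and also Bujok, Hambly and Reisinger (2015) and Giles and Haji-Ali (2019). The preprint [15] treats adaptive sampling for convex $\Psi$. It obtains lower bounds by perturbing at several scales around one point, and it reports earlier results for $\Psi(y)=|y|$. Related problems for populations of coins or arms are studied by Jamieson, Haas and Recht (2016), Lee and Valiant (2021) and Wang et al. (2022). Heinrich (2018) considers the $L_r$ norm when function values are exact, and Blanchet et al. (2023) consider moments of a function sampled at random nodes.

In this paper we treat all symmetric norms. They include the Orlicz, Lorentz and Marcinkiewicz norms, and in general they are not functions of one integral. Up to a factor $(\log n)^2$, the minimax risk turns out to be the norm of one explicit function. In particular, every symmetric norm dominated by the $L_2$ norm can be estimated at the rate $n^{-1/2}$ up to logarithms, whatever $\beta$ and $d$ are. For $L_r$ norms with $r<\infty$ we remove the logarithmic gap. Parity plays no role, and the gain over white noise is a power of $n$. For $\beta=d=1$, the exponent rises from $1/3$ to $4/9$ when $r=3$, and from $4/11$ to $5/12$ when $r=4$.

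The relation with testing changes as well. In white noise, estimating $\|f\|_r$ for non-even $r$ is polynomially harder than detecting a signal in $L_r$; compare Ingster (1993). Under a chosen design the two rates agree within $(\log n)^2$ for every symmetric norm, and within constants for $L_r$, $1<r<\infty$.

Several tools are borrowed. Telescoping over numbers of replications, and its antithetic form, come from multilevel Monte Carlo. Early abandonment of unpromising points and the reduction of a lower bound to a single arm appear in Lee and Valiant (2021). Bias removal by imaginary noise is taken from Lepski, Nemirovski and Spokoiny (1999). The case $r=1$ is a nested expectation of the kind discussed in [15], with a smoothness constraint added. It is included for completeness, and we claim no priority for its rate or for multiscale perturbations.

Section 2 states the results, Section 3 describes the procedures, and Section 4 gives the proofs.

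## 2 Problem and main results

We observe
$$Y_i=f(x_i)+\xi_i,\qquad i=1,\dots,n,$$
with independent $\mathcal N(0,1)$ errors. A *design* chooses $x_i\in[0,1]^d$ as a measurable function of the earlier observations and of auxiliary random numbers. It is *non-sequential* if it uses only the random numbers. A procedure may leave some observations unused.

The function $f$ belongs to the class $\Sigma=\Sigma(\beta,L)$, where $\beta,L>0$ are known. This means that $|f|\le1$ and that the partial derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

Write $|E|$ for Lebesgue measure. Let $f^*$ be the right-continuous decreasing rearrangement of $|f|$, extended by zero beyond $1$. Put
$$K_f(t)=\int_0^tf^*(s)ds,\qquad G(u)=\int(|f|-u)_+,\qquad p(u)=|\{|f|>u\}|.$$
Then $p(f^*(t))\le t$, and
$$K_f(t)=\min_{u\ge0}\{tu+G(u)\},\tag{2.1}$$
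with the minimum attained at $u=f^*(t)$.

A norm $\|\cdot\|_X$ on $L_\infty[0,1]$ is called *symmetric* if $\|1\|_X=1$ and $K_g\le K_{g'}$ implies $\|g\|_X\le\|g'\|_X$. Every rearrangement-invariant Banach function norm satisfies this implication (Bennett and Sharpley, 1988, Chapter 2, Theorem 4.6). We set $\|f\|_X=\|f^*\|_X$. The definition gives
$$K_g\le K_{g'}+K_b\ \Longrightarrow\ \|g\|_X\le\|g'\|_X+\|b\|_X,\qquad \|f^*(k\,\cdot)\|_X\ge k^{-1}\|f\|_X\quad(k\ge1).\tag{2.2}$$

The minimax risk is
$$\mathcal R_n(X)=\inf\sup_{f\in\Sigma}E_f\big|\widehat F-\|f\|_X\big|,$$
with the infimum over designs and estimators. The *detection radius* $T_n(X)$ is the infimum of those $\rho$ for which some design and test satisfy
$$P_0(\text{reject})+\sup_{f\in\Sigma,\ \|f\|_X\ge\rho}P_f(\text{accept})\le1/2 .$$
Thresholding an estimator at $\rho/2$ and using Markov's inequality gives
$$T_n(X)\le8\mathcal R_n(X).\tag{2.3}$$

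Set
$$A=n^{-\beta/(2\beta+d)},\qquad v=A^{d/\beta},\qquad \psi_n(t)=\min\{A,(nt)^{-1/2}\},\quad 0<t\le1 .$$
Note that $nA^2v=1$. Positive constants $c,C$ depend only on $\beta,L,d$, and also on $r$ in statements about $L_r$. They never depend on $X$. All statements hold for $n$ above a bound with the same dependence.

**Theorem 2.1** *There are a non-sequential design and an estimator $\widehat g:[0,1]\to[0,1]$ with the following property. For every $f\in\Sigma$, with probability at least $1-1/n$,*
$$\big|\|\widehat g\|_X-\|f\|_X\big|\le C(\log n)^2\|\psi_n\|_X\quad\text{for all symmetric norms simultaneously.}$$
*Moreover, for every symmetric norm,*
$$c\|\psi_n\|_X\le\mathcal R_n(X)\le C(\log n)^2\|\psi_n\|_X .$$

For detection we can remove the logarithmic gap. Let $a_j=2^{-j}A$, and let $J$ be the largest index with $a_J\ge n^{-1/2}$. Define
$$D_n(X)=\inf_\pi\ \sup\Big\{\|g\|_X:\ 0\le g\le A,\ \ \sum_{j=0}^J\pi_j\,na_j^2\,|\{g\ge a_j\}|\le1\Big\},\tag{2.4}$$
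where $\pi$ runs over probability vectors. One may think of $\pi_j$ as the share of observations spent looking for values of size $a_j$.

**Theorem 2.2** *For every symmetric norm,*
$$cD_n(X)\le T_n(X)\le CD_n(X),\qquad \|\psi_n\|_X\le D_n(X)\le C\sqrt{\log n}\,\|\psi_n\|_X .$$

The last result gives the exact order of the risk for $L_r$ norms.

**Theorem 2.3** *For $1<r<\infty$,*
$$\mathcal R_n(L_r)\asymp T_n(L_r)\asymp\|\psi_n\|_r\asymp\begin{cases}n^{-1/2},&1<r<2,\\ (\log n/n)^{1/2},&r=2,\\ n^{-(\beta+d/r)/(2\beta+d)},&r>2.\end{cases}$$
*For $r=1$, one has $\mathcal R_n(L_1)\asymp(\log n/n)^{1/2}$ and $T_n(L_1)\asymp n^{-1/2}$.*

**Remark 2.1.** The case $r=1$ shows that the factor $(\log n)^2$ in Theorem 2.1 cannot be replaced by $o(\sqrt{\log n})$. We do not determine the exact logarithmic factor in $\mathcal R_n(X)$ for a general symmetric norm.

## 3 Estimation procedures

Throughout, $\ell=\log n$ and $b_l=2^{-l}$. A *random point* is a new independent uniform point of $[0,1]^d$.

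We begin with the estimator of Theorem 2.1. By (2.2) it is enough to estimate the curve $K_f$, and by (2.1) this curve is determined by $G$. We estimate $G$ by a telescoping sum. Each estimate of $|f(x)|$ is shifted downwards, so that points with $|f(x)|\le u$ add no variance at $u$.

*Step 1.* Put $n'=n/(50\ell^2)$. For each $l\ge1$ with $n'b_l^2\ge1$, draw $N_l=\lceil n'b_l^2\rceil$ random points and observe each of them $m_l=\lceil10\ell/b_l^2\rceil$ times. There are at most $\ell$ levels, so fewer than $n/2$ observations are used. At the $i$-th point of level $l$, let
$$V_{li}=|\text{mean of all }m_l\text{ observations}|-b_l,\qquad V'_{li}=|\text{mean of the first }m_{l-1}|-b_{l-1},$$
with $V'_{1i}=0$. For $u$ in the grid $\mathcal U=\{0,1/n,\dots,3\}$ set
$$\widehat G_k(u)=\sum_{l=1}^k\frac1{N_l}\sum_{i=1}^{N_l}\big[(V_{li}-u)_+-(V'_{li}-u)_+\big].$$

*Step 2.* Fix $t\in(0,1]$. If $\ell/\sqrt{n't}>1/2$, put $\check K(t)=0$. Otherwise let $k$ be the largest index with $b_k\ge\ell/\sqrt{n't}$. Let $\widehat u$ be the smallest $u\in\mathcal U$ such that
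$$\#\{i:V_{ki}+2b_k>u\}\le2tN_k,$$
with $\widehat u=3$ if there is none. Put
$$\check K(t)=\min_{u\in\mathcal U,\ u\ge\widehat u}\{tu+\widehat G_k(u)\}.$$

*Step 3.* Divide the cube into cells of side of order $(\ell/n)^{1/(2\beta+d)}$. Spread the other half of the observations equally over $\lceil\beta\rceil^d$ tensor interpolation nodes in each cell, and interpolate the averages. Taylor's formula and a union bound show that the resulting function $\widetilde f$ satisfies
$$P_f\big(\|\widetilde f-f\|_\infty>C\sqrt\ell\,A\big)\le n^{-2}.\tag{3.1}$$

*Step 4.* Take $K_{\widetilde f}(t)$ for $t\le v$ and $\check K(t)$ for $t>v$, and project this value onto $[0,t]$. Call the result $\widetilde K(t)$. Let $\widehat K$ be the least concave nondecreasing majorant of $\widetilde K$, and set $\widehat g=\widehat K'$. Then $0\le\widehat g\le1$ and $K_{\widehat g}=\widehat K$.

### 3.1 A sequential trial and the test

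For $0<a\le1$, the *trial* $\mathcal T(a)$ at a point $x$ takes fresh observations at $x$ in blocks of size $\lceil16/a^2\rceil$. It stops after the first block at which the mean of all its observations has modulus at most $a/2$.

Choose $\pi$ for which the supremum in (2.4) is at most $2D_n(X)$. Let $\pi'$ be the average of $\pi$ and the unit mass at $j=0$. Independently for each $j$, draw a Poisson number of random points with mean $\pi'_jna_j^2/400$, and run $\mathcal T(a_j)$ at each point. The test rejects $f=0$ if the trials have not all stopped after $n$ observations.

### 3.2 Estimating $\|f\|_r$ for $r=1$ and $r\ge2$

Let $H=\lceil4r\ell\rceil$. In this subsection every trial is cut off after $H$ blocks. A trial *survives* if it has not stopped by then.

A *draw of level* $l\ge0$ takes a random point and runs $\mathcal T(b_0),\dots,\mathcal T(b_l)$ there in turn, until one survives. It returns $0$ unless the first survivor is $\mathcal T(b_l)$. In that case it takes $\sigma^{-2}=\lceil128H/b_l^2\rceil$ fresh observations, with mean $\bar Y$, and returns
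$$W=\operatorname{Re}\,(|\bar Y|+i\sigma\zeta)^r .$$
Here $\zeta$ is an auxiliary $\mathcal N(0,1)$ variable and the principal branch is used.

The procedure has a target accuracy $\varepsilon$ and weights $\omega_l>0$. For $l=0,1,\dots$, as long as $b_l\ge C_0\varepsilon$, it makes $\lceil c_0n\omega_lb_l^2\rceil$ draws of level $l$ and computes their mean $\bar Z_l$. It halts if $n/2$ observations are used up. With $\widehat l$ the number of completed levels, the estimator is
$$\widehat F=\min\Big\{1,\Big(\sum_{l<\widehat l}\bar Z_l\Big)_+^{1/r}\Big\}.$$
The constants $c_0,C_0$ are fixed in Proposition 4.1.

For $r=1,2$ we take $\varepsilon=\sqrt{\ell/n}$ and $\omega_l=1/\ell$.

For $r>2$ we take $\varepsilon=Av^{1/r}$ and $\rho_1=Av^{1/(2r)}$. We first compute $\|\widehat g\|_r$ from the other half of the sample. If it exceeds $\rho_1$, we use $\omega_l=1/\ell$. Otherwise we use
$$\omega_l=(1+|\log_2(b_l/A)|)^{-2}.\tag{3.2}$$

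### 3.3 Estimating $\|f\|_r$ for $1<r<2$

Suppose we have a guess $\rho_0\in(0,1]$ and a budget $\nu\ge8\rho_0^{-2}$. Put
$$\sigma_l=2^{-l/2},\qquad z_l=\sigma_l/\rho_0,\qquad y_l=8\sigma_l(1+\log_+z_l),\qquad g_l(y)=(|y|^r-y_l^r)_+ .$$
At a random point let $\Delta_0=g_0(Y)$, where $Y$ is one observation. For $l\ge1$ let
$$\Delta_l=g_l\Big(\frac{Y'+Y''}2\Big)-\frac{g_{l-1}(Y')+g_{l-1}(Y'')}2,$$
where $Y',Y''$ are means of $2^{l-1}$ observations each.

Set $\delta=\min\{r-1,(2-r)/4\}$ and $\omega_l=\min\{z_l,1/z_l\}^\delta$, so that $\sum\omega_l\le C$. For each $l$ with $2^l\le\nu/4$, average $\lceil c\nu\omega_l2^{-l}\rceil$ independent copies of $\Delta_l$. Let $\widehat\Phi(\rho_0,\nu)$ be the sum of these averages. For small $c$ it uses at most $\nu$ observations.

We find the guess by halving. At stage $s=0,\dots,S-1$, compute $C_1(S-s)$ independent copies of $\widehat\Phi(b_s,C_1b_s^{-2})$, and stop if most of them exceed $(b_s/3)^r$. Here $C_1$ is a large integer constant. All stages together cost at most $C4^S$ observations. We take the largest $S$ for which this bound is at most $n/2$, so that $b_S\asymp n^{-1/2}$.

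If no stage stops, the estimate is $0$. If stage $s$ stops, the estimate is $\min\{b_s,\widehat\Phi(b_s,n/2)_+^{1/r}\}$, computed from fresh observations.

## 4 Proofs

We write $\theta=f(x)$ for the value of $f$ at the point under consideration.

### 4.1 Proof of the upper bound in Theorem 2.1

**Lemma 4.1** *Let $f$ be measurable with $|f|\le1$. With probability at least $1-n^{-2}$,*
$$|\check K(t)-K_f(t)|\le C\ell^2\sqrt{t/n}\qquad\text{for all }t\in(0,1].$$

**Proof.** In each mean of $m_l$ observations, clip the noise part to $[-b_l,b_l]$. This changes no statistic, except on an event of probability at most $4n^{-4}$. We work with the clipped variables, which satisfy
$$|\theta|-2b_l\le V_{li}\le|\theta|,\qquad|\theta|-4b_l\le V'_{li}\le|\theta|.$$
For $l\ge2$, the variable $V'_{li}$ has the same law as $V_{l-1,1}$. Hence the expectations telescope:
$$E\widehat G_k(u)=E(V_{k1}-u)_+\in[G(u)-2b_kp(u),\ G(u)].$$

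Each bracket in $\widehat G_k(u)$ is bounded in modulus by $4b_l\mathbf 1(|\theta|>u)$. So $\widehat G_k(u)$ is a sum of independent terms bounded by $4/(n'b_k)$, with total variance at most $16\ell p(u)/n'$. Apply Bernstein's inequality to this sum and to binomial counts. With probability at least $1-n^{-3}$, for all $k$ and all $u\in\mathcal U$,
$$|\widehat G_k(u)-G(u)|\le2b_kp(u)+C\ell\sqrt{p(u)/n'}+C\ell/(n'b_k),\tag{4.1}$$
$$\big|\#\{i:|\theta_{ki}|>u\}-N_kp(u)\big|\le N_kp(u)/2+C\ell .\tag{4.2}$$
Here $\theta_{ki}$ are the values of $f$ at the points of level $k$.

Fix $t$ and put $e=\ell\sqrt{t/n'}$. If $\ell/\sqrt{n't}>1/2$, then $K_f(t)\le t\le2e$ and we are done. Otherwise $e\le tb_k<2e$ and $tN_k\ge\ell^2$.

Let $u_0$ be the first grid point not below $f^*(t)$, and let $u_1$ be the first grid point not below $u_0+2b_k$. The inequality $V_{ki}+2b_k>u_1$ implies $|\theta_{ki}|>u_0$. Since $p(u_0)\le t$, (4.2) shows that $\widehat u\le u_1$.

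On the other hand $V_{ki}+2b_k\ge|\theta_{ki}|$, so (4.2) gives $p(\widehat u)\le5t$. By (4.1), $|\widehat G_k(u)-G(u)|\le Ce$ for all grid points $u\ge\widehat u$. Now (2.1) yields
$$K_f(t)-Ce\le\check K(t)\le tu_1+G(u_1)+Ce\le K_f(t)+t(2b_k+2/n)+Ce .$$
Since $e\le C\ell^2\sqrt{t/n}$, the lemma follows. ∎

We have $|K_{\widetilde f}(t)-K_f(t)|\le t\|\widetilde f-f\|_\infty$. By the lemma and (3.1), with probability at least $1-1/n$,
$$|\widetilde K(t)-K_f(t)|\le C\ell^2t\psi_n(t)\le C\ell^2K_{\psi_n}(t)\qquad\text{for all }t.$$
The function $K_f+C\ell^2K_{\psi_n}$ is concave and nondecreasing, so it also majorizes $\widehat K$. As $\widehat K\ge\widetilde K$, we obtain $|K_{\widehat g}-K_f|\le C\ell^2K_{\psi_n}$. The first assertion now follows from (2.2).

On the exceptional event the error is at most $1$, while $\|\psi_n\|_X\ge n^{-1/2}$. This gives the upper bound on $\mathcal R_n(X)$. ∎

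### 4.2 Proof of the upper bounds in Theorem 2.2

**Lemma 4.2** *If $f\in\Sigma$ and $M=\|f\|_\infty$, then $|\{|f|\ge M/2\}|\ge cM^{d/\beta}$.*

**Proof.** Let $|f(x_0)|=M>0$. Take a subcube of side $cM^{1/\beta}$ containing $x_0$, on which $f$ differs by at most $M/8$ from its Taylor polynomial $P$ at $x_0$. On this subcube $|P|\le9M/8$. By equivalence of norms on polynomials of fixed degree, $|\nabla P|$ is at most $CM$ divided by the side. Hence $|P|\ge3M/4$ on a fixed fraction of the subcube. ∎

**Lemma 4.3** *(i) If $|\theta|\le a/4$, the trial $\mathcal T(a)$ is still running after $k$ blocks with probability at most $2e^{-k/2}$. It uses at most $85/a^2$ observations on average.*

*(ii) If $|\theta|\ge a$, the probability that it ever stops is at most $2e^{-2\theta^2/a^2}$, which is less than $1/2$.*

**Proof.** After $k$ blocks the mean of the noise has variance at most $a^2/(16k)$. In case (i), continuing requires this mean to exceed $a/4$ in modulus. So the expected number of blocks is below $5$, and each block has at most $17/a^2$ observations. In case (ii), stopping after block $k$ has probability at most $e^{-2k\theta^2/a^2}$. Sum over $k$. ∎

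Under $f=0$, the trials of Section 3.1 use at most $85n/400$ observations on average. The probability of rejection is therefore below $1/4$.

Under a general $f$, the number of trials that never stop is Poisson, with mean at least
$$\frac1{800}\sum_j\pi'_jna_j^2|\{|f|\ge a_j\}|.$$
If this mean is at least $2$, the test accepts with probability below $1/4$. Otherwise, with $k=3200$,
$$|\{|f|\ge A\}|\le kv,\qquad\sum_j\pi_jna_j^2|\{|f|\ge a_j\}|\le k .$$
The first inequality and Lemma 4.2 give $\|f\|_\infty\le CA$. The second shows that $g(t)=\min\{A,f^*(kt)\}$ is feasible in (2.4). Since $f^*(kt)\le Cg(t)$, (2.2) gives $\|f\|_X\le CD_n(X)$. Thus $T_n(X)\le CD_n(X)$.

Finally, take $\pi$ uniform in (2.4). A feasible $g$ has $|\{g\ge a_j\}|\le(J+1)/(na_j^2)$ for every $j$. Together with $g\le A$ and $a_J<2n^{-1/2}$, this gives $g^*\le2\sqrt{J+1}\,\psi_n$. Hence $D_n(X)\le C\sqrt\ell\,\|\psi_n\|_X$. ∎

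### 4.3 Proof of the upper bounds in Theorem 2.3

Write $\rho=\|f\|_r$. We shall use the elementary inequalities
$$|x_+^{1/r}-y_+^{1/r}|\le|x-y|^{1/r},\qquad|x_+^{1/r}-\rho|\le|x-\rho^r|/\rho^{r-1}.\tag{4.3}$$

We first study a draw of Section 3.2. Put $\eta=e^{-H/2}\le n^{-2r}$ and
$$w_l(\theta)=(b_l/\theta)^2\,\mathbf 1(|\theta|>b_l/4).$$
Then $w_l\le16$ and $\sum_lw_l\le22$. Let $\iota$ be the index of the first survivor in the infinite sequence of trials $\mathcal T(b_0),\mathcal T(b_1),\dots$ at a point, with $\iota=\infty$ if there is none.

**Lemma 4.4** *Given $\theta\in[-1,1]$, the output $Z_l$ of a draw of level $l$ satisfies*
$$\big|EZ_l-|\theta|^rP(\iota=l)\big|\le C\eta,\qquad EZ_l^2\le Cb_l^2|\theta|^{2r-2}w_l(\theta)+C\eta .$$
*The draw uses at most $C\ell b_l^{-2}$ observations, and at most $Cb_l^{-2}(1+\ell w_l(\theta))$ on average. Also, $|\theta|^rP(\iota\ge l)\le Cb_l^r$.*

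**Proof.** For every $s>0$ and $j\ge0$,
$$P(\iota\ge j)\le C_s(b_j/|\theta|)^s.\tag{4.4}$$
This is trivial if $|\theta|<2b_j$. Otherwise $j\ge1$, and it follows from Lemma 4.3(ii) applied to $\mathcal T(b_{j-1})$. Taking $s=r$ gives the last assertion.

We always have $EW^2\le C(|\theta|+b_l)^{2r}$. If $|\theta|\le b_l/4$, then $P(\iota=l)\le2\eta$, and both moment bounds follow.

Suppose $|\theta|>b_l/4$; by symmetry let $\theta>0$. The second moment bound follows from (4.4) with $s=4$. For the first, write $\bar Y=\theta+\sigma\xi$. The event $\sigma|\xi+i\zeta|\le\theta/2$ is rotation invariant, and its complement has probability $e^{-\theta^2/(8\sigma^2)}\le e^{-H}$. On this event $W=\operatorname{Re}(\theta+\sigma(\xi+i\zeta))^r$. By the mean value property of analytic functions, the conditional mean of $W$ on the event is $\theta^r$. The Cauchy–Schwarz inequality on the complement gives $|EW-\theta^r|\le C\eta$.

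It remains to count observations. The deterministic bound is clear. Trials with $b_j\ge4|\theta|$ cost at most $Cb_l^{-2}$ in total on average. Other trials occur only if $|\theta|>b_l/4$. By (4.4) with $s=3$, their expected cost is at most
$$C\ell\sum_{b_j<4|\theta|}b_j/|\theta|^3\le C\ell\theta^{-2}=C\ell b_l^{-2}w_l(\theta).$$
Computing $W$ costs at most $C\ell b_l^{-2}P(\iota=l)\le C\ell b_l^{-2}(\eta+w_l(\theta))$ on average. ∎

**Proposition 4.1** *Given $B$ and $r\ge1$, one can choose $c_0,C_0$ so that the following holds. Suppose that $\sqrt{\ell/n}\le\varepsilon\le1/C_0$ and, summing over the levels of the procedure,*
$$\sum_l\omega_l\Big(1+\ell\int w_l(f)\Big)\le B,\tag{4.5}$$
$$\sum_l\omega_l^{-1}\int|f|^{2r-2}w_l(f)\le Bn\varepsilon^2\max\{\rho,\varepsilon\}^{2r-2}.\tag{4.6}$$
*Then $E|\widehat F-\rho|\le C(B,r)\,\varepsilon$.*

**Proof.** For the analysis, imagine that all levels are carried out. By Lemma 4.4 and (4.5), the expected total cost is at most $Cc_0Bn+C\ell/(C_0\varepsilon)^2$; the second term accounts for rounding. Choose $c_0,C_0$ to make this at most $n/4$.

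The cost of levels $0,\dots,l$ is a sum of independent terms, each at most $C\ell b_l^{-2}$. Its variance is thus at most $Cn\ell b_l^{-2}$. By Chebyshev's inequality, $P(\widehat l\le l)\le C\varepsilon^2/b_l^2$ for every level $l$. Consequently $Eb_{\widehat l}\le C\varepsilon$.

Let $M_k=\sum_{l<k}(\bar Z_l-E\bar Z_l)$ and $M^*=\max_k|M_k|$. Doob's inequality, Lemma 4.4 and (4.6) give
$$EM^*\le C\varepsilon\max\{\rho,\varepsilon\}^{r-1},$$
where we used $\ell\eta\le\varepsilon^{2r}$. By Lemma 4.4 again, $\sum_{l<k}\bar Z_l$ differs from $\rho^r+M_k$ by at most $Cb_k^r+C\ell\eta$, for every $k$. Hence (4.3) yields
$$|\widehat F-\rho|\le\min\{M^*/\rho^{r-1},(M^*)^{1/r}\}+Cb_{\widehat l}+C\varepsilon .$$
Use the first term of the minimum if $\rho\ge\varepsilon$. If $\rho<\varepsilon$, use the second and Jensen's inequality. ∎

*The cases $r=1,2$.* There are at most $\ell$ levels, and $\int|f|^{2r-2}=\rho^{2r-2}$. So (4.5) and (4.6) hold with $B=23$.

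*The case $r>2$.* The weights $1/\ell$ again satisfy (4.5). Put $\gamma=\beta/(\beta+d/r)<1$ and $s=\max\{1,\rho/\varepsilon\}$. Note that $\varepsilon^\gamma=A$ and $n\varepsilon^r=A^{r-2}$. Lemma 4.2 gives $\|f\|_\infty\le C\rho^\gamma\le CAs^\gamma$. Moreover,
$$\rho^r(As^\gamma)^{r-2}\le n\varepsilon^2(\varepsilon s)^{2r-2}\,s^{-(1-\gamma)(r-2)}.\tag{4.7}$$

If $\rho\ge\rho_1/2$, then $s$ is at least a positive power of $n$. With the weights $1/\ell$, the left side of (4.6) is at most $C\ell\rho^r(As^\gamma)^{r-2}$. So (4.6) follows from (4.7).

If $\rho\le2\rho_1$, consider the weights (3.2). For $\theta\ne0$ they satisfy
$$\sum_lw_l(\theta)/\omega_l\le C\big(1+\big|\log(|\theta|/A)\big|\big)^2 .$$
Since $r>2$, the left side of (4.6) is at most $C\rho^r(As^\gamma)^{r-2}(1+\log s)^2$. Again (4.7) gives (4.6).

To check (4.5) for these weights, note that $\sum\omega_l\le C$. The levels with $\omega_l\le1/\ell$ add at most $22$ more. At the other levels $b_l\ge A2^{-\sqrt\ell}$, and Markov's inequality gives
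$$\int w_l(f)\le16(4\rho/b_l)^r\le Cv^{1/2}2^{r\sqrt\ell}\le1/\ell .$$

By Theorem 2.1, the preliminary estimate has error at most $C\ell^2\varepsilon=o(\rho_1)$ with probability $1-O(1/n)$. On that event the selected weights satisfy both conditions. The risk is therefore at most $C\varepsilon$.

*The case $1<r<2$.* We need one more lemma.

**Lemma 4.5** *If $\rho\le\rho_0\le1$ and $\nu\ge8\rho_0^{-2}$, then $E(\widehat\Phi(\rho_0,\nu)-\rho^r)^2\le C\rho_0^{2r-2}/\nu$.*

**Proof.** For $1<r<2$,
$$0\le\tfrac12(|y+z|^r+|y-z|^r)-|y|^r\le|z|^r,\qquad0\le|y|^r-g_l(y)\le y_l^r .\tag{4.8}$$
Also $y_l\le y_{l-1}\le Cy_l$. For $l\ge1$ it follows that $|\Delta_l|\le|Y'-Y''|^r+y_{l-1}^r$, whence $E(\Delta_l^4\mid\theta)\le Cy_l^{4r}$. The latter bound holds for $l=0$ too, since $|\theta|\le1$.

Suppose $|\theta|\le y_l/2$. Then $\Delta_l=0$ unless one of the noise means exceeds $y_l/2$ in modulus. This has probability at most $4\exp\{-y_l^2/(16\sigma_l^2)\}\le4\min\{1,1/z_l\}^4$. The set $\{|f|>y_l/2\}$ has measure at most $\min\{1,1/z_l\}^r$. By the Cauchy–Schwarz inequality,
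$$2^lE\Delta_l^2\le C2^ly_l^{2r}\min\{1,1/z_l\}^r\le C\rho_0^{2r-2}\omega_l^2 .$$
Hence $\operatorname{Var}\widehat\Phi\le C\rho_0^{2r-2}\nu^{-1}\sum\omega_l$.

The means telescope to $Eg_k(\theta+\sigma_k\xi)$, where $k$ is the last level and $\xi\sim\mathcal N(0,1)$. Since $\sigma_k^2\le8/\nu\le\rho_0^2$, we have $y_k=8\sigma_k$. By (4.8) the bias is at most $C\nu^{-r/2}\le C\rho_0^{r-1}\nu^{-1/2}$. ∎

Call stage $s$ *wrong* if it stops although $\rho\le b_s/4$, or continues although $b_s/2<\rho\le b_s$. For $C_1$ large, Lemma 4.5 and the inequalities of Chebyshev and Hoeffding show that this has probability at most $8^{-(S-s)}$.

If stage $s$ is wrong, both $\rho$ and the estimate lie in $[0,b_s]$. Wrong stages therefore contribute at most $\sum_sb_s8^{-(S-s)}\le Cb_S$ to the risk.

If no stage is wrong, there are two possibilities. Either no stage stops, and then $\rho\le b_S$. Or the search stops at a stage with $b_s/4<\rho\le b_s$, and then Lemma 4.5 and (4.3) bound the conditional risk by $Cn^{-1/2}$. Thus $\mathcal R_n(L_r)\le Cn^{-1/2}$.

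The upper bounds on $T_n(L_r)$ for $r>1$ follow from (2.3). Finally, $T_n(L_1)\le T_n(L_{3/2})\le Cn^{-1/2}$. ∎

### 4.4 Proof of the lower bounds in Theorem 2.2

The function $\psi_n$ is feasible in (2.4) for every $\pi$, so $D_n(X)\ge\|\psi_n\|_X$. It remains to bound $T_n(X)$ from below.

Divide the cube into $N=\lceil v^{-1/d}\rceil^d$ equal cells $Q$. Fix a smooth function $0\le\varphi\le1$, supported inside the unit cube and equal to $1$ on a set of measure at least $1/2$. Let $\varphi_Q$ be its rescaled copy on $Q$. For a small constant $\kappa$,
$$f=\sum_Q\theta_Q\varphi_Q\in\Sigma\qquad\text{whenever }\max_Q|\theta_Q|\le\kappa A .$$

Let $\lambda$ be a measure on $(0,\kappa A]$ of mass at most $1/2$. Consider independent symmetric $\theta_Q$ such that $|\theta_Q|$ has law $\lambda$ on $(0,\infty)$, with the remaining mass at zero. For a given design, let $P_\lambda$ be the resulting law of the points and observations. Write $\mathcal K$ for the Kullback divergence.

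**Lemma 4.6** *Let $0\le\alpha(\cdot)\le1$ be measurable, and let $w=\sup_{a>0}a^2\int_{[a,\infty)}\alpha^2d\lambda$. For every design,*
$$\mathcal K(P_{(1-\alpha)\lambda},P_\lambda)\le60\,nw .$$
*If $\alpha\equiv1$, the bound also holds for a finite mixture of laws $P_\lambda$, with $w$ computed from the averaged measure $\lambda$.*

**Proof.** Attach to each cell an independent Brownian motion $S_Q$ with drift $\theta_Q$. An observation at $x\in Q$ can be generated from the next unit increment of $S_Q$: multiply it by $\varphi_Q(x)$ and add independent $\mathcal N(0,1-\varphi_Q(x)^2)$ noise. Revealing these increments and the auxiliary random numbers can only increase the divergence.

Let $\tau_Q$ be the number of observations in $Q$, so that $\sum\tau_Q\le n$. Define
$$\Gamma_Q=\max\Big\{\sqrt{\tau_Q},\ \sup_{t\le\tau_Q}|S_Q(t)|\Big\},\qquad\Lambda_a=\cosh(aS_Q(\tau_Q))\,e^{-a^2\tau_Q/2}.$$
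The likelihood ratio of each hypothesis against $f=0$ is a product over cells. The factors for the cell $Q$ are
$$\Lambda=1+\int(\Lambda_a-1)\,d\lambda,\qquad\Lambda'=1+\int(\Lambda_a-1)(1-\alpha)\,d\lambda .$$
So the divergence is at most the sum over $Q$ of $E'\log(\Lambda'/\Lambda)$, where $E'$ refers to the prior $(1-\alpha)\lambda$.

Fix $Q$, and condition on the other Brownian motions and all auxiliary variables. Then $\tau_Q$ is a bounded stopping time for $S_Q$. Let $E_0,P_0$ refer to this conditional law with $\theta_Q=0$. We have $E_0\Lambda=E_0\Lambda'=1$. Also $\Lambda\ge\int(\Lambda_a+1)d\lambda$, because $\lambda$ has mass at most $1/2$. The inequality $\log x\le x-1$ and the Cauchy–Schwarz inequality give
$$E_0\Lambda'\log\frac{\Lambda'}\Lambda\le E_0\frac{(\Lambda-\Lambda')^2}\Lambda\le\int\alpha(a)^2\,E_0\frac{(\Lambda_a-1)^2}{\Lambda_a+1}\,\lambda(da).$$

On $\{a\Gamma_Q<1\}$ we have $|\Lambda_a-1|\le(a\Gamma_Q)^2$. On the complement, bound the fraction by $\Lambda_a+1$. This complement is the event that $\max\{a|S_Q(t)|,a^2t\}$ reaches $1$ by time $\tau_Q$. At that hitting time the martingale $\cosh(aS_Q(t))e^{-a^2t/2}$ is below $2$. Optional stopping gives
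$$E_0\Lambda_a\mathbf 1(a\Gamma_Q\ge1)\le2P_0(a\Gamma_Q\ge1).$$
Therefore
$$E_0\frac{(\Lambda_a-1)^2}{\Lambda_a+1}\le3E_0\min\{1,a\Gamma_Q\}^4 .$$

Under the prior $(1-\alpha)\lambda$, the event $\theta_Q=0$ has probability at least $1/2$. Removing the conditioning, we obtain
$$\mathcal K\le6\sum_QE'\Big[\mathbf 1(\theta_Q=0)\int\min\{1,a\Gamma_Q\}^4\alpha(a)^2\lambda(da)\Big].\tag{4.9}$$
The integral is at most $\int_0^{1/\Gamma_Q}4a^3\Gamma_Q^4\,wa^{-2}da=2w\Gamma_Q^2$, and it vanishes if $\Gamma_Q=0$. The inequality of Doob and the identity of Wald give $E_0\Gamma_Q^2\le5E_0\tau_Q$. Summing over $Q$ proves the first assertion.

If $\alpha\equiv1$, then $E'$ does not depend on $\lambda$, and the right side of (4.9) is linear in $\lambda$. Convexity of $\mathcal K$ gives the second assertion. ∎

Put $\rho=D_n(X)/2$. Consider the set of vectors $(na_j^2|\{g\ge a_j\}|)_{j\le J}$ arising from functions with $0\le g\le A$ and $\|g\|_X>\rho$. By (2.4), for every $\pi$ this set contains a vector $s$ with $\langle\pi,s\rangle\le1$. By the separation theorem, its convex hull meets the set $\{s:\max_js_j<2\}$. Thus there is a random function $g$, with finitely many values, such that
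$$0\le g\le A,\qquad\|g\|_X>\rho,\qquad E|\{g\ge a_j\}|\le2/(na_j^2)\quad(j\le J).\tag{4.10}$$

Let $\bar g$ equal $A$ on $(0,160/N]$, $g^*$ on $(160/N,1]$, and $0$ on $(1,2)$. Given $g$, put $\theta_Q=\pm\kappa\bar g(U_Q)$, with independent fair signs and independent $U_Q$ uniform on $(0,2)$.

We have $1/N\le1/(nA^2)$ and $a_J<2n^{-1/2}$. Together with (4.10), this gives $a^2P(|\theta_Q|\ge a)\le C\kappa^2/n$ for all $a>0$. By Lemma 4.6 and Pinsker's inequality, for small $\kappa$ the law of the data is within total variation $0.1$ of its law under $f=0$.

Next we bound $\|f\|_X$ from below. By Chebyshev's inequality, $\#\{Q:U_Q\le t\}<Nt/4$ has probability at most $8/(Nt)$. Apply this at the points $t=2^i\cdot160/N\le1$. With probability at least $0.9$,
$$\#\{Q:U_Q\le t\}\ge Nt/8\qquad\text{for all }t\in[160/N,1].$$
On this event $|\{|f|\ge\kappa\bar g(t)\}|\ge t/16$ for all $t\le1$, since $\bar g$ is constant on $(0,160/N]$. Hence $f^*(t)\ge\kappa g^*(16t)$, and (2.2) gives $\|f\|_X\ge\kappa\rho/16$.

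So for every design and test, the sum of the error probabilities at radius $\kappa\rho/16$ is at least $0.8$. This proves $T_n(X)\ge\kappa D_n(X)/32$. ∎

### 4.5 Proof of the lower bounds in Theorems 2.1 and 2.3

Theorem 2.2 and (2.3) give
$$8\mathcal R_n(X)\ge T_n(X)\ge c\|\psi_n\|_X .$$
Direct integration gives the stated orders of $\|\psi_n\|_r$, and also $\|\psi_1\|_1$-type scaling $\|\psi_n\|_1\asymp n^{-1/2}$ for $r=1$. Only the lower bound on $\mathcal R_n(L_1)$ remains.

Let $k$ be the largest index with $a_k\ge\sqrt{\ell/n}$, so that $k\asymp\ell$. Let $\lambda$ put mass $1/(2k+2)$ at each of the points $\kappa a_0,\dots,\kappa a_k$, and let $\alpha(\kappa a_j)=a_k/a_j$. Summing a geometric series,
$$w\le\kappa^2a_k^2/(k+1)\le C\kappa^2/n .$$
By Lemma 4.6, for small $\kappa$ the laws $P_\lambda$ and $P_{(1-\alpha)\lambda}$ are within total variation $0.1$ for every design.

Here $\|f\|_1=N^{-1}\sum_Q|\theta_Q|\int\varphi$. Its means $\mu$ and $\mu'$ under the two priors satisfy
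$$\mu-\mu'=\tfrac12\kappa a_k\int\varphi\ge\kappa a_k/4 .$$
Its standard deviation under either prior is at most $\kappa A/\sqrt N\le\kappa n^{-1/2}$. For any estimator $\widehat F$, the triangle inequality integrated against the common part of the two laws gives
$$E_\lambda|\widehat F-\mu|+E_{(1-\alpha)\lambda}|\widehat F-\mu'|\ge0.9(\mu-\mu').$$
Therefore $2\mathcal R_n(L_1)+2\kappa n^{-1/2}\ge0.9\,\kappa a_k/4$. Since $a_k\ge\sqrt{\ell/n}$, we conclude that $\mathcal R_n(L_1)\ge c\sqrt{\log n/n}$. ∎
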